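# Semi-Supervised Sparse Inference at Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators give root-$N$ confidence intervals in sparse generalized linear models, but only under sparsity conditions far stronger than those needed for consistency. The semi-supervised estimator of Tu, Liu, Mao and Xu is analyzed under $s=o(N^{1/4}/\log^{3/2}p)$, however many unlabeled covariates are available. We study how far this condition can be relaxed. Suppose that the response takes at least three values and unlabeled data are plentiful. For every sub-Gaussian covariate law, we estimate a coefficient with error $N^{-1/2}+s(\log p/N)^{3/2}$ whenever $s\log p\le cN/\log^3N$. This rate is minimax optimal for three-valued responses. For binary responses, the minimax rate is $N^{-1/2}+s\log p/N$. A third response value therefore moves the limit of root-$N$ inference from square-root to nearly linear sparsity. The main tool is a Gaussian approximation for projections of an arbitrary sub-Gaussian vector, whose error is controlled by a seminorm of Gaussian mean $O(\sqrt{\log p})$.

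*Keywords*: Semi-supervised learning; debiased estimator; generalized linear model; minimax rate; sub-Gaussian design

## 1 Introduction

Regression with more covariates than labels is now routine, and debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014) is the usual way to obtain a confidence interval for one coefficient. With $N$ labels and $p$ covariates, an $s$-sparse parameter can be estimated consistently once $s\log p=o(N)$. Debiasing asks for much more. Since covariates are often cheaper than labels, it is natural to ask how much of this gap unlabeled data can close.

We study this question for the generalized linear model (GLM) with known dispersion,
$$
d\mathbb P(y\mid X)=\exp\{yX^\top\beta^*-\psi(X^\top\beta^*)\}\,d\nu(y).\tag{1}
$$
Here $\nu$ is a fixed probability measure, and $\psi(\eta)=\log\int e^{\eta y}d\nu$ is finite on $\mathbb R$. Let $K\in\{2,3,\dots,\infty\}$ be the number of points in the support of $\nu$.

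Tu et al. (2023) proposed the estimator DISSD for $N=mn$ labels spread over $m$ machines. It divides each gradient by $\psi''$, so that one inverse covariance matrix, estimated with the help of unlabeled data, serves in every round. Their Theorem 5 gives asymptotic normality under two sparsity conditions. One fades as the unlabeled sample grows. The other, $s=o(N^{1/4}/\log^{3/2}p)$, does not.

For linear regression, the value of knowing the design is well understood. Root-$N$ inference needs $s\lesssim\sqrt N/\log p$ when the covariance is unknown, and extends to nearly linear sparsity when it is known (Cai and Guo, 2017; Javanmard and Montanari, 2018). For binary outcomes and an unknown design, Cai, Guo and Ma (2023) identify the square-root threshold up to logarithms. Chen, Liu and Mukherjee (2024) obtain root-$N$ estimates in GLMs without sparsity, but they take $p\asymp N$ and covariates that are Gaussian or linear in independent components.

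For a general design, the obstacle is the curvature of the model. An initial error $\rho$ leaves a bias of order $\rho^2$ even if the covariance is known. Higher-order orthogonal scores (Bhattacharyya, 1946; Waterman and Lindsay, 1996; Mackey et al., 2018) cancel further Taylor terms. However, a function of a three-valued response has only three degrees of freedom. Cancellation then stops at a bias of order $\rho^3$, which requires $s\log p\ll N^{2/3}$.

We show that the terms which cannot be cancelled can be estimated. The paper makes three contributions.

- We prove that the higher moments of a projection $X^\top u$ of any sub-Gaussian vector are nearly those of a Gaussian scale mixture. The error is linear in a seminorm of $u$ that is as easy to control as $|u|_\infty$.
- For $K\ge3$, we turn an initial estimator with $\ell_2$-error $c\log^{-3/2}N$ into one with $\ell_\infty$-error $O(\sqrt{\log p/N})$. We also obtain asymptotic normality at nearly linear sparsity.
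- We give matching lower bounds for $K=2$ and $K=3$. They hold even when the covariate law is known.

**Table 1.** Sparsity allowed for root-$N$ inference.

| Method | Model | Covariates | Order of $s$ |
|---|---|---|---|
| DISSD | GLM | sub-Gaussian, sparse precision matrix, unlabeled data | $N^{1/4}/\log^{3/2}p$ |
| Cai, Guo and Ma | binary | unknown law | $\sqrt N$, up to logarithms |
| Cai and Guo | linear | known covariance | $N/\log p$ |
| This paper | GLM, $K\ge3$ | sub-Gaussian, unlabeled data | $N/(\log^{3/2}p+\log p\log^3N)$ |

Our results concern statistical limits. The estimator uses the pooled data, and we do not claim that it is efficient in computation or communication.

### 1.1 Paper Organization and Notations

Section 2 states the Gaussian approximation. Section 3 constructs the estimator, Section 4 gives the lower bounds, and Section 5 lists what remains open. The Appendix contains the proofs.

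We observe $N$ i.i.d. labeled pairs and $n^*$ further independent copies of $X$. Write $\Sigma=\mathbb E[XX^\top]$, $\delta_u=X^\top u$ and $\ell=\log p$, where $p\ge8$. The letter $G$ denotes a standard Gaussian vector. We use $\|\cdot\|$ for the $L^2$ norm of a function and the operator norm of a matrix, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Constants $c,C$ may change from line to line and depend only on $\nu$ and the constant $B$ introduced below. The Hermite polynomials are defined by
$$
\sum_{r\ge0}H_r(x;v)\,t^r/r!=\exp(tx-t^2v/2).
$$

## 2 Gaussian Approximation for Sub-Gaussian Covariates

Consider first independent centered coordinates. Then
$$
|\mathbb E\delta_u^3|\le C\sum_j|u_j|^3\le C|u|_2^2|u|_\infty .
$$
The cubic bias is thus far below $|u|_2^3$ if the error $u$ is small in every coordinate. For dependent covariates, we need a substitute for $|\cdot|_\infty$.

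**Definition.** A subset $\mathcal T$ of a finite-dimensional Hilbert space is *$D$-small* if
$$
\sup_{t\in\mathcal T}\|t\|\le D,\qquad \mathbb E\sup_{t\in\mathcal T}|\langle G,t\rangle|\le D\sqrt\ell .
$$
A seminorm on $\mathbb R^p$ is *$D$-small* if $\|u\|_*\le D|u|_2$ and $\mathbb E\|G\|_*\le D\sqrt\ell$. Equivalently, $\|u\|_*=\sup_{t\in\mathcal T}|t^\top u|$ for a $D$-small set $\mathcal T$.

**Theorem 1.** *Let $X\in\mathbb R^p$ have finite support and satisfy $\|\delta_u\|_{\psi_2}\le B|u|_2$ for all $u$. There are symmetric matrices $0\preceq A(x)\preceq CI$ with the following property, where $v_u=u^\top A(X)u$. For every $r\ge1$ and every 1-small class $\mathcal F$ of functions of $X$, there is a 1-small seminorm such that*
$$
\sup_{\phi\in\mathcal F}\big|\mathbb E[\phi\,H_r(\delta_u;v_u)]\big|\le(C\sqrt r)^r\,|u|_2^{r-1}\,\|u\|_*\qquad\text{for all }u\in\mathbb R^p .
$$

A variable with law $\mathcal N(0,v)$ gives every $H_r(\cdot\,;v)$, $r\ge1$, mean zero. So when $\|u\|_*$ is small, the tests in $\mathcal F$ see $\delta_u$ as a Gaussian variable with random variance $v_u$. The constants do not depend on the size of the support.

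**Remark 1.** Sudakov (1978) and Diaconis and Freedman (1984) treat typical directions on the sphere. An estimation error need not be typical, so we require a bound for every $u$. Our proof starts from a coupling of $X$ with a Gaussian vector, due to van Handel (2025) and Hua, Song and Tudose (2026). We combine it with Stein kernels in the manner of Chatterjee (2009).

## 3 Recursively Debiased Estimator for Sparse GLM

Let $K\ge3$. Fix an initial estimate $b$ and a radius $\rho$ such that $u=\beta^*-b$ satisfies $|u|_2\le\rho$. Put
$$
R=\lceil 2\log N/\log(1/\rho)\rceil ,
$$
and let $\eta(x)$ be $x^\top b$ clipped to $[-B-1,B+1]$.

### 3.1 Debiasing by Second-Order Weighted Gradients

Write $\mathbb E_\eta$ for expectation under (1) with linear predictor $\eta$. The weighted residual $(Y-\psi'(\eta))/\psi''(\eta)$ of DISSD has mean $\delta+O(\delta^2)$ under $\mathbb E_{\eta+\delta}$. Lemma 6 supplies two bounded statistics with, for small $\delta$,
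$$
\mathbb E_{\eta+\delta}\,t_a(\eta,Y)=\delta^a+\sum_{r\ge3}c_{ar}(\eta)\delta^r,\qquad a=1,2.\tag{2}
$$

**Example 1.** (Logistic regression with two trials) With $\sigma=1/(1+e^{-\eta})$,
$$
t_2=\frac{Y(Y-1)/2-\sigma Y+\sigma^2}{\sigma^2(1-\sigma)^2},\qquad t_1=\frac{Y-2\sigma}{2\sigma(1-\sigma)}-\Big(\frac12-\sigma\Big)t_2 .
$$

Set $c_{11}=c_{22}=1$ and $c_{12}=c_{21}=0$, and abbreviate $c_{ar}(\eta(x))$ to $c_{ar}(x)$. Define
$$
g_a(x)=\sum_{r=1}^Rc_{ar}(x)(x^\top u)^r,\qquad F(x)=\big(c_{ar}(x)\,x^{\otimes r}\big)_{a\le2,\ r\le R}.
$$

The unlabeled data are used only once. Let $\hat\Gamma$ be their average of $FF^\top$. We choose a finitely supported law $Q$ that satisfies Condition A below with $2B$ in place of $B$, and
$$
\|\mathbb E_Q[FF^\top]-\hat\Gamma\|\le N^{-2}/2 .
$$
To be definite, take the first such law in a fixed list of the laws with rational atoms and weights. If there is none, return $b$.

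For $\phi\in L^2(Q)$, put $\Theta_r(\phi)=\mathbb E_Q[\phi\,\delta_u^r]$. Let $\phi_0(x)=e_1^\top\Sigma_Q^{-1}x$, so that $\Theta_1(\phi_0)=u_1$. We estimate the first coefficient by
$$
\bar\beta_1=b_1+\frac1N\sum_{i=1}^N\xi_i-\sum_{r=3}^R\hat\Theta_r(\phi_0c_{1r}),\qquad \xi_i=\phi_0(X_i)\,t_1(\eta(X_i),Y_i).\tag{3}
$$
The estimates $\hat\Theta_r$ come from Algorithm 1, whose steps are specified in the proof of Lemma 8.

> **Algorithm 1.** Estimation of $\Theta_r(\phi)$ from $k$ labeled pairs.
>
> If $r\le2$, estimate $\mathbb E_Q[\phi g_r]$ directly from $t_r$. Subtract $\hat\Theta_j(\phi c_{rj})$ for $3\le j\le R$.
>
> If $r\ge3$ and $k\le2$, return $0$. If $r\ge3$ and $k\ge3$, use one third of the pairs for each of the following steps.
>
> 1. With calls of order 1, find $\hat u$ such that $z=u-\hat u$ is small in a seminorm given by Theorem 1.
> 2. With calls of orders 1 and 2, find an estimate $\hat v$ of the function $v_z$.
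> 3. Expand the approximate identity $\mathbb E_Q[\phi H_r(\delta_u-\delta_{\hat u};\hat v)]\approx0$ in powers of $\delta_u$. Solve it for $\Theta_r(\phi)$, using calls of order below $r$.

The recursion terminates because a call of order at least 3 only makes calls on smaller samples.

### 3.2 Theoretical Results for GLM

**Condition A.** $\|a^\top X\|_{\psi_2}\le B|a|_2$ for all $a$, and $\Lambda_{\min}(\Sigma)\ge1/B$.

**Condition B.** $|\beta^*|_2\le B$ and $\mathbb P(|X^\top\beta^*|>B)\le N^{-4}$.

Condition A is the design condition of Tu et al. (2023) without its sparsity and $L_1$ requirements on $\Sigma^{-1}$. Condition B takes the place of their lower bound on $\psi''(X_i^\top\beta^*)$.

**Theorem 2.** *Let $K\ge3$ and let Conditions A and B hold. Suppose that $b$ is fixed, and that*
$$
|b-\beta^*|_2\le\rho,\qquad N^{-1/2}\le\rho\le c\log^{-3/2}N,\qquad n^*\ge(Np)^{4R}.
$$
*With probability at least $1-1/N$ over the unlabeled sample, the following hold conditionally on it.*

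(i) *There is an estimator with $\mathbb E|\tilde\beta-\beta^*|_\infty\le C\sqrt{\log p/N}$.*

(ii) *The estimator (3) satisfies*
$$
\bar\beta_1-\beta_1^*=\frac1N\sum_{i=1}^N(\xi_i-\mathbb E\xi_i)+\Delta,\qquad (\mathbb E\Delta^2)^{1/2}\le C\,\frac{\rho^2\sqrt{\log p}+\rho\log^{3/2}N}{\sqrt N},
$$
*where $\|\xi_i\|_{\psi_2}\le C$ and $\operatorname{Var}\xi_i\ge c$.*

The theorem assumes no sparsity. Sparsity is needed only to find $b$. For $s$-sparse $\beta^*$, we spend half of the labels on the initial estimator of Lemma 3, take $\rho=C\sqrt{s\log p/N}$, and compute (3) from the remaining $N'$ labels.

**Corollary 1.** *Let $K\ge3$, let Conditions A and B hold, and let $\beta^*$ be $s$-sparse. Suppose that $p\to\infty$, $n^*\ge(Np)^{4R}$ and*
$$
s\,(\log^{3/2}p+\log p\,\log^3N)=o(N).
$$
*Then $\sqrt{N'}(\bar\beta_1-\beta_1^*)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$, where $\hat\sigma^2=O_{\mathbb P}(1)$ is the sample variance of the $\xi_i$.*

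If $s\log p\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, then $R$ is bounded and polynomially many unlabeled covariates suffice.

## 4 Minimax Lower Bounds for Sparse GLM

Let $P_0$ be the following design. The first coordinate is $X_1\equiv1$. The others are i.i.d., equal to $2$ with probability $1/5$ and to $-1/2$ otherwise, so their first three moments are $0$, $1$ and $3/2$. Then $\Sigma=I$. In this section, $B$ is large enough that $P_0$ satisfies Condition A.

**Theorem 3.** *Let $K\in\{2,3\}$, $s\ge2$, $p\ge\max(s^3,C)$ and $s\log p\le cN/\log N$. Let $X\sim P_0$, with $P_0$ known. For every estimator, there is an $s$-sparse $\beta^*$ satisfying Condition B such that*
$$
\mathbb P\Big(|\hat\beta_1-\beta_1^*|\ge c\Big\{\frac1{\sqrt N}+s\Big(\frac{\log p}N\Big)^{K/2}\Big\}\Big)\ge\frac13 .
$$

Let $\mathcal E$ be the infimum of the $\epsilon$ for which some estimator has $\mathbb P(|\hat\beta_1-\beta^*_1|>\epsilon)\le1/4$ for all designs and all $s$-sparse $\beta^*$ satisfying Conditions A and B.

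**Corollary 2.** *Let $K,s,p$ be as in Theorem 3, with $s\log p\le cN/\log^3N$ and $n^*\ge(Np)^{4R}$. Then*
$$
\mathcal E\asymp\frac1{\sqrt N}+s\Big(\frac{\log p}N\Big)^{K/2}.
$$

For logistic regression, the exponent $1/4$ in the condition of Tu et al. (2023) can therefore be raised to $1/2$ and no further, whatever the protocol or the unlabeled sample. For every family with $K\ge3$, it can be raised to $1$. For $K=3$ and $\log p\gg\log^6N$, the root-$N$ threshold is exactly $s\asymp N/\log^{3/2}p$.

**Remark 2.** The proof uses the mixture method of sparse detection (Ingster, Tsybakov and Verzelen, 2010). For $K=2$, the mechanism is the classical bias from omitted covariates (Gail, Wieand and Piantadosi, 1984), and we include this case for contrast. For $K=3$, the variance of the omitted part can be identified, but its skewness cannot.

## 5 Concluding Remarks and Future Study

With enough unlabeled data, the binary family is the only family of the form (1) that retains the square-root sparsity barrier. We have not determined the smallest sufficient unlabeled sample, and we do not know whether the factor $\log^3N$ is needed. For $K\ge4$, we do not claim that the term $s(\log p/N)^{3/2}$ is sharp. It also remains to be seen how much of the improvement is available in polynomial time, or with the $O(p)$ messages of DISSD.

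## References

- Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. Preprint.
- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*
- Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *JASA*.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*.
- Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
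- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- Gail, M., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*.
- Hua, D., Song, A. and Tudose, S. (2026). On Talagrand's convexity conjecture. Preprint.
- Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.*
- Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.*
- Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
- Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge.
- Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*
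- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Tu, J., Liu, W., Mao, X. and Xu, M. (2023). Distributed semi-supervised sparse statistical inference. arXiv:2306.10395.
- van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*
- van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
- Waterman, R. and Lindsay, B. (1996). Projected score methods for approximating conditional scores. *Biometrika*.
- Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*.

## 6 Appendix

### 6.1 Technical Lemmas

We use four known results.

**(F1)** (Talagrand's majorizing measure theorem; Vershynin, 2018, §§8.5–8.6.) Let $\mathcal T$ be a bounded subset of a Euclidean space, and put $w=\mathbb E\sup_{t\in\mathcal T}\langle G,t\rangle$. There are sets $\mathcal T_j\subset\mathcal T$ with $|\mathcal T_j|\le2^{2^j}$ and $\sup_t\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,\mathcal T_j)\le Cw$. Every separable process with $\|Z_t-Z_{t'}\|_{\psi_2}\le\|t-t'\|$ satisfies $\mathbb E\sup_{t,t'}|Z_t-Z_{t'}|\le Cw$.

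**(F2)** (Tropp, 2015, Theorem 4.1.1.) Symmetric $p\times p$ matrices $S_i$ satisfy $\mathbb E\|\sum_iG_iS_i\|\le\sqrt{2\log(2p)}\,\|\sum_iS_i^2\|^{1/2}$.

**(F3)** (Caffarelli, 2000.) A law with a log-concave density relative to $\mathcal N(0,I)$ is the image of $\mathcal N(0,I)$ under a 1-Lipschitz map.

**(F4)** (Nourdin and Peccati, 2012, §§2.8–2.9.) For a square-integrable function $f$ of $G$ with Hermite components $f_k$, put $\mathcal Df=\sum_{k\ge1}\nabla f_k/k$. Then $\mathbb E|\mathcal Df|_2^2\le\mathbb Ef^2$, and $\operatorname{Cov}(f,h)=\mathbb E\langle\mathcal Df,\nabla h\rangle$ for $h$ in the Gaussian Sobolev space. If $f$ is 1-Lipschitz, then $|\mathcal Df|_2\le1$.

The generating function of the Hermite polynomials gives
$$
H_r(x+y;v+v')=\sum_{j=0}^r\binom rjH_{r-j}(x;v)H_j(y;v').\tag{4}
$$
For $v\ge0$ we have $H_r(x;v)=\mathbb E(x+\sqrt{-v}\,G_1)^r$, and hence
$$
|H_r(x;v)|\le(|x|+\sqrt{rv})^r.\tag{5}
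$$
In particular, $\|H_r(U;V)\|_{L^8}\le(C\sqrt r\,\sigma)^r$ whenever $\|U\|_{\psi_2}\le C\sigma$ and $0\le V\le C\sigma^2$.

**Lemma 1.** (a) *If $S$ is a random symmetric $p\times p$ matrix with $\mathbb E\|S\|^2\le1$, then $\{a^\top Sa:|a|_2\le1\}$ is $C$-small in $L^2$.*

(b) *Let $\mathcal F$ be 1-small. Let $\phi\mapsto D_\phi$ be a linear map into operators from $\mathbb R^p$ to a Hilbert space, with $\|D_\phi\|_{\rm HS}\le\|\phi\|$. Then $\sup_{\phi\in\mathcal F}\|D_\phi u\|$ is a $C$-small seminorm.*

(c) *If $\mathcal F\ni0$ is 1-small, its image under a 1-Lipschitz map fixing $0$ is $C$-small.*

*Proof.* The bounds on the radii are immediate. For (a), expand $S=\sum_if_iS_i$ in an orthonormal basis $(f_i)$ of the span of its entries. Then $\sum_iS_i^2=\mathbb ES^2\preceq I$, and (F2) applies.

For (b), the process $\|D_\phi G\|$ has increments at most $\|D_{\phi-\phi'}G\|$, whose sub-Gaussian norm is at most $C\|\phi-\phi'\|$. Apply (F1) on $\mathcal F\cup\{0\}$. For (c), apply (F1) to $\langle G,\Psi(\phi)\rangle$, where $\Psi$ is the map. ∎

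Suppose that $J$ independent estimators, with $J$ odd, each have $L^q$ error at most $\sigma$, where $q\ge2$. Markov's inequality and a union bound show that for $t\ge1$,
$$
\mathbb P(\text{the error of their median exceeds }t\sigma)\le2^Jt^{-qJ/2}\le(2/t)^{qJ/2}.\tag{6}
$$
The next lemma chains such medians, as in Bartl and Mendelson (2025).

**Lemma 2.** *Let $\theta$ be an unknown linear functional on a finite-dimensional Hilbert space, with $|\theta(h)|\le M\|h\|$. Suppose that for every $h$ and $k'\le k$, some estimator of $\theta(h)$ from $k'$ observations has $L^\ell$ error at most $M\|h\|/\sqrt{k'}$. Then for every $D$-small $\mathcal T$, some estimator from $k$ observations satisfies*
$$
\Big\|\sup_{h\in\mathcal T}|\hat\theta(h)-\theta(h)|\Big\|_{L^\ell}\le CDM/\sqrt k .
$$

*Proof.* Start the sequence in (F1) at level $\lfloor\log_2\ell\rfloor$. This gives approximations $h_j\to h$, with $h_{-1}=0$, such that $h_j$ takes at most $2^{\ell2^j}$ values and
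$$
\sum_{j\ge0}2^{j/2}\|h_j-h_{j-1}\|\le CD .
$$
Estimate $\theta(h_j-h_{j-1})$ by the median over $J_j=2^{j+2}+1$ blocks, or by $0$ if $J_j>k$. Let $\hat\theta(h)$ be the sum over $j$.

Divide the error of each link by $M\|h_j-h_{j-1}\|\sqrt{2J_j/k}$, and let $Z$ be the supremum of these ratios. Levels with $J_j>k$ contribute at most 1. Level $j$ has at most $2^{\ell J_j/2}$ links. So for $t\ge8$, (6) gives
$$
\mathbb P(Z>t)\le\sum_j(4/t)^{\ell J_j/2}\le C(4/t)^{2\ell}.
$$
Thus $\|Z\|_{L^\ell}\le C$, while the total error is at most $CZDM/\sqrt k$. ∎

**Lemma 3.** *If Conditions A and B hold and $\beta^*$ is $s$-sparse, some estimator satisfies $|b-\beta^*|_2\le C\sqrt{s\ell/N}$ with probability at least $1-1/p$.*

*Proof.* Choose $y_0$ with $0<\nu((y_0,\infty))<1$. The function $h(\eta)=\mathbb P_\eta(Y>y_0)$ has a positive continuous derivative. For $s$-sparse $\beta$ with $|\beta|_2\le B$, let
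$$
D_N(\beta)=\sup_{|a|_0\le2s}\Big|\frac1N\sum_i\operatorname{sgn}(a^\top X_i)\{\mathbb I(Y_i>y_0)-h(X_i^\top\beta)\}\Big| ,
$$
and let $D$ be its population version. The summands range over at most $p^{3s}$ products of two bounded VC-subgraph classes of index $O(s)$. The entropy integral bound and McDiarmid's inequality give $\sup|D_N-D|\le C\sqrt{s\ell/N}$ with probability at least $1-1/p$.

Let $b$ minimize $D_N$ up to $1/N$. Since $D(\beta^*)=0$, we get $D(b)\le C\sqrt{s\ell/N}$. Taking $a=\beta^*-b$ gives
$$
D(b)\ge\min_{|\eta|\le T}h'(\eta)\cdot\mathbb E\big[|a^\top X|\,\mathbb I(|X^\top b|\le T,\ |X^\top\beta^*|\le T)\big].
$$
Condition A gives $\mathbb E|a^\top X|\ge c|a|_2$. For a large constant $T$, Cauchy–Schwarz shows that the indicator removes at most half of this. ∎

### 6.2 Proof of the Result in Section 2

Lemma 4 is not new, and we prove it for completeness. Inequality (7) is the convex-order comparison of van Handel (2025), which rests on a tensorization idea of J. Liu. The entropic coupling follows Hua, Song and Tudose (2026).

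**Lemma 4.** *Let $X$ be as in Theorem 1, with mean $\mu$. There are a constant $\kappa$ and a coupling of $X$ with $G$ such that $\kappa G=X-\mu+\kappa W$. Conditionally on $X$, the vector $W$ is centered and distributed as a 1-Lipschitz image of $\mathcal N(0,I)$.*

*Proof.* Let $X$ have atoms $x_j$ with weights $\alpha_j>0$. For vectors $a_j$ and scalars $d_j$, put $f(g)=\max_j(a_j^\top g+d_j)$ and $\bar d=\sum_j\alpha_jd_j$. We claim that for a large enough constant $\kappa$,
$$
\sum_j\alpha_ja_j^\top(x_j-\mu)\le\frac\kappa2\{\mathbb Ef(G)-\bar d\}.\tag{7}
$$
Let $\mathcal T\subset\mathbb R^{pk}$ consist of the vectors $(a_{j_1},\dots,a_{j_k})$ with $\sum_id_{j_i}\ge k(\bar d-\epsilon)$. Its expected Gaussian supremum is at most $k\{\mathbb Ef(G)-\bar d+\epsilon\}$.

Stack $k$ independent copies of $X-\mu$ into a vector $Z$, which is centered and $C$-sub-Gaussian. With probability tending to one, the indices of these copies define an element of $\mathcal T$. Since $t^\top Z/k$ is uniformly bounded, $\liminf_kk^{-1}\mathbb E\sup_{t\in\mathcal T}t^\top Z$ is at least the left side of (7). Applying (F1) and letting $\epsilon\to0$ proves the claim.

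Put $y_j=(x_j-\mu)/\kappa$ and
$$
\Phi(a,d)=\mathbb E\log\sum_je^{a_j^\top G+d_j}-\sum_j\alpha_j(a_j^\top y_j+d_j).
$$
By (7), $\Phi\ge\{\mathbb Ef(G)-\bar d\}/2$. Adding a common pair to all $(a_j,d_j)$ leaves $\Phi$ unchanged, so we may restrict to the subspace $\sum_j\alpha_j(a_j,d_j)=0$. There $f\ge0$, and $\mathbb Ef(G)=0$ only at the origin. Since $\mathbb Ef(G)$ is continuous and positively homogeneous, $\Phi$ is coercive on this subspace and has a global minimizer.

At the minimizer, the weights $w_j(g)=e^{a_j^\top g+d_j}/\sum_ie^{a_i^\top g+d_i}$ satisfy
$$
\mathbb Ew_j(G)=\alpha_j,\qquad\mathbb E[Gw_j(G)]=\alpha_jy_j .
$$
Given $G$, set $X=x_j$ with probability $w_j(G)$. Given $X=x_j$, the vector $G$ has mean $y_j$ and the log-concave density $w_j/\alpha_j$ relative to $\mathcal N(0,I)$. Now apply (F3). ∎

**Lemma 5.** *Let $W$ be a centered 1-Lipschitz function of $G$. Then $\operatorname{Cov}W\preceq I$, and there is a $C$-small seminorm such that for all $u$ and $j\ge1$,*
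$$
\big|\mathbb EH_j\big(u^\top W;\operatorname{Var}(u^\top W)\big)\big|\le(C\sqrt j)^j|u|_2^{j-1}\|u\|_W .
$$

*Proof.* Put $U=u^\top W$ and $v=\operatorname{Var}U$. Gaussian concentration gives $\|U\|_{\psi_2}\le C|u|_2$. By (F4), $\nabla U=J^\top u$ and $\mathcal DU=\bar J^\top u$ for random matrices with $\|J\|,\|\bar J\|\le1$. Let $\sigma_u=u^\top Su$, where $S$ is the symmetric part of $J\bar J^\top$. Then for every polynomial $h$,
$$
\mathbb E[Uh(U)]=\mathbb E[\sigma_uh'(U)].
$$
In particular, $v=\mathbb E\sigma_u\le|u|_2^2$.

The expectation in the lemma vanishes for $j\le2$. For $j\ge3$, use $H_j=xH_{j-1}-vH_{j-1}'$ and $H_j'=jH_{j-1}$, and then (F4) again:
$$
\begin{aligned}
\mathbb EH_j(U;v)&=(j-1)\operatorname{Cov}\{\sigma_u,H_{j-2}(U;v)\}\\
&=(j-1)(j-2)\,\mathbb E[H_{j-3}(U;v)\,u^\top J\mathcal D\sigma_u].
\end{aligned}
$$
Define $\|u\|_W=\sup_{|a|_2\le1}\|u^\top J\mathcal D\sigma_a\|$. Cauchy–Schwarz and (5) give the stated bound.

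The class $\{\sigma_a:|a|_2\le1\}$ is $C$-small by Lemma 1(a). The operator $u\mapsto u^\top J\mathcal Df$ has squared Hilbert–Schmidt norm $\mathbb E|J\mathcal Df|_2^2\le\|f\|^2$. Hence the seminorm is $C$-small by Lemma 1(b). ∎

*Proof of Theorem 1.* Use the coupling of Lemma 4, and set
$$
A(x)=\kappa^2\{I-\operatorname{Cov}(W\mid X=x)\}.
$$
Let $\|\cdot\|_x$ be the seminorm of Lemma 5 for the law of $W$ given $X=x$. By Jensen's inequality and Gaussian concentration, $\|u\|_{(1)}=(\mathbb E\|u\|_X^4)^{1/4}$ is $C$-small. So is $\|u\|_{(2)}=|\mu^\top u|$.

Write $e_j(X)=\mathbb E[H_j(u^\top W;\operatorname{Var}(u^\top W\mid X))\mid X]$. By (4),
$$
\kappa^r\,\mathbb E[H_r(u^\top G;|u|_2^2)\mid X]=\sum_{j=0}^r\binom rj\kappa^j\,H_{r-j}(\delta_u-\mu^\top u;v_u)\,e_j(X).
$$
By Lemma 5, (5) and Hölder's inequality, the terms with $j\ge1$ have total $L^2$ norm at most $(C\sqrt r)^r|u|_2^{r-1}\|u\|_{(1)}$. By (4) and (5), the term $j=0$ differs from $H_r(\delta_u;v_u)$ by at most $(C\sqrt r)^r|u|_2^{r-1}\|u\|_{(2)}$ in $L^2$.

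It remains to test the left side against $\phi$. We have
$$
\mathbb E[H_r(u^\top G;|u|_2^2)H_r(a^\top G;|a|_2^2)]=r!\,(u^\top a)^r .
$$
So $u^{\otimes r}\mapsto H_r(u^\top G;|u|_2^2)/\sqrt{r!}$ extends to a linear isometry on symmetric tensors. Let $T_\phi$ be the image of $\phi(X)$ under its adjoint, viewed as a $p^{r-1}\times p$ matrix. Then $\|T_\phi\|_{\rm HS}\le\|\phi\|$ and
$$
|\mathbb E[\phi\,H_r(u^\top G;|u|_2^2)]|=\sqrt{r!}\,|\langle T_\phi,u^{\otimes r}\rangle|\le\sqrt{r!}\,|u|_2^{r-1}|T_\phi u|_2 .
$$
By Lemma 1(b), $\|u\|_{(3)}=\sup_{\phi\in\mathcal F}|T_\phi u|_2$ is $C$-small. The sum of the three seminorms, divided by a constant, proves the theorem. ∎

### 6.3 Proof of the Results in Section 3

The assumptions on $\rho$, with $c$ small, force $N$ to be large. They also give $4\le R\le\log N$ and $C\rho\sqrt R\le\sqrt\rho$.

**Lemma 6.** *If $K\ge3$, there are statistics $t_1,t_2$ satisfying (2). Both $t_a$ and $c_{ar}$ are continuous in $\eta$. For $|\eta|\le B+1$ we have $|t_a|\le C$, $|c_{ar}|\le C^r$ and, for all real $\delta$,*
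$$
\Big|\mathbb E_{\eta+\delta}t_a-\sum_{r=1}^Rc_{ar}\delta^r\Big|\le(C|\delta|)^{R+1}.
$$

*Proof.* Partition $\mathbb R$ into consecutive intervals $I_1,I_2,I_3$ of positive $\nu$-mass. The Wronskian of the functions $\pi_j(\eta)=\mathbb P_\eta(Y\in I_j)$ is
$$
e^{-3\psi(\eta)}\int_{I_1\times I_2\times I_3}\prod_{i<j}(y_j-y_i)\,e^{\eta(y_1+y_2+y_3)}\,d\nu^{\otimes3}>0 .
$$
Hence there is a unique $t_a(\eta,\cdot)$, constant on each $I_j$, whose mean has the prescribed Taylor coefficients of orders $0,1,2$. It is continuous in $\eta$.

The $\pi_j$ are holomorphic and bounded near $[-B-1,B+1]$. Cauchy's estimates give the bound on $c_{ar}$, and the remainder bound for $|\delta|\le c$. For $|\delta|>c$, the remainder bound follows from the triangle inequality after enlarging $C$. ∎

**Lemma 7.** *With probability at least $1-1/N$, the law $Q$ exists and the following hold.*

(a) *For $a\in\{1,2\}$, $q\ge2$, $k\le N$ and $\phi\in L^2(Q)$, some estimator of $\mathbb E_Q[\phi g_a]$ from $k$ labeled pairs has $L^q$ error at most $C\|\phi\|\sqrt{q/k}$.*

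(b) *$|\mathbb E\xi_i-\mathbb E_Q[\phi_0g_1]|\le C/N$.*

*Proof.* Let $P$ be the law of $X$. Let $\Gamma_P,\Gamma_Q$ be the means of $FF^\top$ under $P$ and $Q$, and put $\zeta=N^{-2}$. Since $\mathbb E|F(X)|_2^4\le(CRp)^{2R}\le(Np)^{2R}$, Chebyshev's inequality gives $\|\hat\Gamma-\Gamma_P\|\le\zeta/4$ with probability at least $1-1/N$.

Conditional expectations of $X$ along a generating sequence of finite partitions keep the sub-Gaussian bound, and converge to $X$ in every $L^k$. As $F$ is continuous with polynomial growth, a rational perturbation of one of their laws qualifies as $Q$. The chosen $Q$ satisfies $\|\Gamma_Q-\Gamma_P\|\le\zeta$.

Let $m_a(X)=\mathbb E[t_a(\eta(X),Y)\mid X]$. On the event $|X^\top b|\le B+1$, Lemma 6 bounds the $L^2(P)$ norm of $m_a-g_a$ by $(C\rho\sqrt R)^{R+1}\le\rho^{R/2}\le1/N$. The complement has probability at most $CN^{-4}$, and $\|m_a-g_a\|_{L^4(P)}\le C$. Thus
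$$
\|m_a-g_a\|_{L^2(P)}\le C/N .
$$
Moreover, $g_a=F^\top\theta_a$ with $|\theta_a|_2\le1$, and $\phi_0=F^\top\theta_0$ with $|\theta_0|_2\le C$. This proves (b).

For (a), put $y=(\Gamma_Q+\zeta I)^{-1}\mathbb E_Q[\phi F]$. Cauchy–Schwarz gives $y^\top(\Gamma_Q+\zeta I)y\le\|\phi\|^2$. Hence $\mathbb E_P(y^\top F)^2\le\|\phi\|^2$ and
$$
\big|\mathbb E_P[(y^\top F)g_a]-\mathbb E_Q[\phi g_a]\big|=|y^\top(\Gamma_P-\Gamma_Q-\zeta I)\theta_a|\le2\sqrt\zeta\,\|\phi\| .
$$
So the mean of $y^\top F(X_i)\,t_a(\eta(X_i),Y_i)$ over $k'\le N$ pairs has $L^2$ error at most $C\|\phi\|/\sqrt{k'}$. Take the median over an odd number $J\in[2q,2q+2]$ of blocks, and apply (6) with exponent 2. If $J>k$, return $0$, which suffices because $\|g_a\|_{L^2(Q)}\le C$. ∎

From now on we condition on the event of Lemma 7. Let $C_0\ge1$ exceed the constants in Lemmas 6 and 7.

**Lemma 8.** *For $q\in\{2,\ell\}$ there are numbers $M_{r,q}$ with the following properties. For all $1\le r\le R$, $k\le N$ and $\phi\in L^2(Q)$, some estimator of $\Theta_r(\phi)$ from $k$ labeled pairs has $L^q$ error at most $M_{r,q}\|\phi\|/\sqrt k$. Moreover,*
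$$
M_{1,\ell}\le C\sqrt\ell,\qquad\sum_{r=3}^RC_0^rM_{r,2}\le C(\rho^2\sqrt\ell+\rho\log^{3/2}N).
$$

*Proof.* **Choice of constants.** We choose $C_1$ large, then $C_2$ large, and then the constant $c$ of Theorem 2 small. Put $\lambda=C_1\rho\log^{3/2}N$, and define
$$
\begin{aligned}
M_{1,q}=M_{2,q}&=2C_0\sqrt q+4C_2\rho^2\sqrt\ell,\\
M_{r,q}&=(C_1\sqrt r)^r\rho^{\max(2,r-2)}\sqrt\ell+\sum_{j=1}^{r-1}\lambda^{r-j}M_{j,q}\qquad(r\ge3).
\end{aligned}\tag{8}
$$
For small $c$, we have $M_{1,\ell}\le3C_0\sqrt\ell$ and $C_0C_1\rho\sqrt R\le1/2$. The second bound gives, for a suitable $C_2$,
$$
\sum_{r=3}^R(C_0C_1\sqrt r)^r\rho^{\max(2,r-2)}\le C_2\rho^2 .
$$
Let $S_q=\sum_{r=3}^RC_0^rM_{r,q}$. Summing (8) yields
$$
S_q\le C_2\rho^2\sqrt\ell+2C_0\lambda\,(S_q+2C_0^2M_{1,q}).
$$
Once $16C_0^3\lambda\le1$, it follows that
$$
S_q\le2C_2\rho^2\sqrt\ell+8C_0^3\lambda M_{1,q},\qquad C_0\sqrt q+S_q\le M_{1,q}.\tag{9}
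$$
This proves the two numerical claims.

We construct the estimators by induction on $k$. Below, $C$ does not depend on $C_1$ or $C_2$. We may assume $\|\phi\|=1$.

**Orders $r\ge3$.** If $k\le2$, the estimate $0$ has error at most $(C\sqrt r\rho)^r$, which suffices. Otherwise form three subsamples of size $\lfloor k/3\rfloor\ge k/5$, and put $\varepsilon=\sqrt{\ell/k}$.

Apply Theorem 1 to $Q$, and let $\mathcal V=\{v_a:|a|_2\le2\rho\}$. These functions take values in $[0,C\rho^2]$. By Lemma 1(a), the class $\mathcal G=\{|\phi|v:v\in\mathcal V\}$ is $C\rho^2$-small. By Lemma 1(a) and (c), the class $\{\phi\,(v-v')^i:v,v'\in\mathcal V\}$ is $C^{i+1}\rho^{2i}$-small.

After normalizing these classes, use Theorem 1 at order 2 for $\mathcal G$, and at order $r-2i$ for the others, where $0\le i<r/2$. The sum $\|\cdot\|_*$ of the resulting seminorms is $r$-small and does not depend on the $k$ pairs. For all $|z|_2\le2\rho$ and $v,v'\in\mathcal V$,
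$$
\big|\mathbb E_Q[|\phi|\,v\,(\delta_z^2-v_z)]\big|\le C\rho^3\|z\|_*,\tag{10}
$$
$$
\big|\mathbb E_Q[\phi\,(v-v')^iH_{r-2i}(\delta_z;v_z)]\big|\le C^rr^{r/2-i}\rho^{r-1}\|z\|_* .\tag{11}
$$

*Step 1.* Write $\|z\|_*=\sup_{t\in\mathcal T}|t^\top z|$ with $\mathcal T$ an $r$-small set. We have $t^\top u=\Theta_1(t^\top\Sigma_Q^{-1}X)$ and $\|t^\top\Sigma_Q^{-1}X\|\le C|t|_2$. By the induction hypothesis and Lemma 2, the first subsample estimates $t^\top u$ uniformly over $\mathcal T$, with $L^\ell$ error at most $Cr\varepsilon$.

In a finite $1/N$-net of the ball of radius $\rho$, let $\hat u$ be the point whose values $t^\top\hat u$ are uniformly closest to these estimates. Then $z=u-\hat u$ satisfies
$$
|z|_2\le2\rho,\qquad\big\|\,\|z\|_*\big\|_{L^\ell}\le Cr\varepsilon .\tag{12}
$$

*Step 2.* Condition on $\hat u$. For $g\in L^2(Q)$,
$$
\mathbb E_Q[g\delta_z^2]=\Theta_2(g)-2\,\mathbb E_Q[g\delta_{\hat u}X]^\top u+\mathbb E_Q[g\delta_{\hat u}^2].
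$$
The last term is known, and $|\mathbb E_Q[g\delta_{\hat u}X]|_2\le C\|g\|$. By induction, Lemma 2 applies to this functional with $M=C\sqrt\ell$. So the second subsample estimates it over $\mathcal G$ with a uniform error $e$ satisfying $\|e\|_{L^\ell}\le C\rho^2\varepsilon$.

Let $a$ range over a finite $1/N$-net of the ball of radius $2\rho$. Choose $\hat v=v_a$ so that the values $\mathbb E_Q[g\hat v]$ are uniformly closest to these estimates. By (10) and the triangle inequality,
$$
\sup_{g\in\mathcal G}|\mathbb E_Q[g(v_z-\hat v)]|\le2e+C\rho^3(\|z\|_*+1/N).
$$
Both $|\phi|v_z$ and $|\phi|\hat v$ belong to $\mathcal G$. Taking their difference and using (12) gives
$$
\big\|\,\mathbb E_Q[|\phi|(v_z-\hat v)^2]\,\big\|_{L^\ell}\le Cr\rho^2\varepsilon .\tag{13}
$$

*Step 3.* By (4),
$$
H_r(\delta_z;\hat v)=\sum_{0\le i\le r/2}\binom r{2i}(2i-1)!!\,(v_z-\hat v)^iH_{r-2i}(\delta_z;v_z),
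$$
and $(2i-1)!!\le r^i$. For the terms with $i<r/2$, use (11) and (12). A term with $i=r/2$ occurs only for even $r\ge4$. For it, use $|v_z-\hat v|\le C\rho^2$ and (13). Together these give
$$
\big\|\,\mathbb E_Q[\phi H_r(\delta_z;\hat v)]\,\big\|_{L^\ell}\le(C\sqrt r)^r\rho^{\max(2,r-2)}\varepsilon .\tag{14}
$$

Now put $\varphi_j=\phi\,H_{r-j}(-\delta_{\hat u};\hat v)$. Applying (4) to $\delta_z=\delta_u-\delta_{\hat u}$ gives
$$
\Theta_r(\phi)=\mathbb E_Q[\phi H_r(\delta_z;\hat v)]-\mathbb E_Q\varphi_0-\sum_{j=1}^{r-1}\binom rj\Theta_j(\varphi_j).
$$
Let $\bar\varphi_j=\varphi_j\,\mathbb I(|\delta_{\hat u}|\le C\rho\sqrt{\log N})$, where $C$ is such that the discarded set has $Q$-probability at most $N^{-4}$. By Hölder's inequality and (5), this truncation changes the last sum by at most $(C\sqrt r\rho)^r/N$. Also, (5) and $r\le\log N$ give
$$
\binom rj\|\bar\varphi_j\|\le(C\rho\log^{3/2}N)^{r-j}.
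$$
Using the third subsample and the induction hypothesis, set
$$
\hat\Theta_r(\phi)=-\mathbb E_Q\varphi_0-\sum_{j=1}^{r-1}\binom rj\hat\Theta_j(\bar\varphi_j).
$$
The functions $\bar\varphi_j$ are independent of this subsample. By (14) and Minkowski's inequality, the $L^q$ error is at most
$$
\frac1{\sqrt k}\Big\{(C\sqrt r)^r\rho^{\max(2,r-2)}\sqrt\ell+\sum_{j=1}^{r-1}(C\rho\log^{3/2}N)^{r-j}M_{j,q}\Big\}.
$$
For $C_1\ge C$, this is at most $M_{r,q}/\sqrt k$.

**Orders $a=1,2$.** We have
$$
\Theta_a(\phi)=\mathbb E_Q[\phi g_a]-\sum_{r=3}^R\Theta_r(\phi c_{ar}).
$$
Estimate the first term by Lemma 7(a), and the others by the estimators just built, all from the same $k$ pairs. By Minkowski's inequality and (9), the error is at most $(C_0\sqrt q+S_q)/\sqrt k\le M_{a,q}/\sqrt k$. This completes the induction. ∎

*Proof of Theorem 2.* Each coordinate $u_j=\Theta_1(e_j^\top\Sigma_Q^{-1}X)$ can be estimated with $L^\ell$ error $C\sqrt{\ell/N}$, by Lemma 8. Taking the maximum over coordinates costs a factor $p^{1/\ell}=e$. This proves (i).

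For (ii), Lemma 7(b) gives
$$
\mathbb E\xi_i=u_1+\sum_{r=3}^R\Theta_r(\phi_0c_{1r})+O(1/N).
$$
The bound on $\Delta$ follows from Lemma 8 with $q=2$, since $1/N\le\rho/\sqrt N$. As $t_1$ is bounded, $\|\xi_i\|_{\psi_2}\le C$.

The statistic $t_1(\eta,\cdot)$ is nonconstant and continuous in $\eta$. By compactness, $\operatorname{Var}(t_1\mid X)\ge c$ whenever $|X^\top\beta^*|\le B$. Conditions A and B then give $\operatorname{Var}\xi_i\ge c$. ∎

*Proof of Corollary 1.* Condition on the initial estimator and the unlabeled sample. The events of Lemma 3 and Theorem 2 have probability tending to one. On them, $\sqrt{N'}\Delta\to0$ in $L^2$. Lyapunov's theorem applies to the $\xi_i$, and $\hat\sigma^2/\operatorname{Var}\xi_i\to1$ in probability by Chebyshev's inequality. ∎

### 6.4 Proof of the Results in Section 4

*Proof of Theorem 3.* The parameters $0$ and $cN^{-1/2}e_1$ give samples with small Kullback–Leibler divergence, which yields the term $N^{-1/2}$. It suffices to prove the second term separately.

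Let $\pi_y(\eta)$, $1\le y\le K$, be the response probabilities. Each of their derivatives is bounded on $\mathbb R$. Put $d=s-1$, $a^2=c_1\ell/N$ and $v_0=da^2$, where $c_1$ is a small constant.

**Hiding the support.** Form $d$ disjoint blocks of size $p_1=\lfloor(p-1)/d\rfloor$ in $\{2,\dots,p\}$. Let $S$ contain one uniformly chosen index from each block. Consider the prior
$$
\beta^*=\theta e_1\pm\sqrt{v/d}\sum_{j\in S}e_j,\qquad|\theta|\le B/2,\quad0\le v\le2v_0,
$$
with a fixed sign. Condition B holds by Hoeffding's inequality, because $v_0\le c/\log N$. The marginal probabilities $\bar\pi_y\ge c$ of the response do not depend on $S$.

Compare this mixture with the law under which the responses have probabilities $\bar\pi$ and are independent of the covariates. Write $\eta_S=X^\top\beta^*$, and let $S'$ be an independent copy of $S$. Then
$$
1+\chi^2=\mathbb E_{S,S'}\Big\{1+\sum_y\frac{\operatorname{Cov}(\pi_y(\eta_S),\pi_y(\eta_{S'}))}{\bar\pi_y}\Big\}^N .
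$$
Given the coordinates in $S\cap S'$, the two predictors are i.i.d. Each covariance is therefore the variance of a $C$-Lipschitz function of $\sqrt{v/d}\sum_{j\in S\cap S'}X_j$, and is at most $Ca^2|S\cap S'|$. Since $|S\cap S'|\sim\mathrm{Bin}(d,1/p_1)$ and $p\ge s^3$, for small $c_1$ we get
$$
1+\chi^2\le\exp(d\,p^{Cc_1}/p_1)\le\exp(Cp^{-1/6}).
$$
So for large $p$, two such mixtures with the same $\bar\pi$ are within $1/3$ in total variation. By Le Cam's lemma, it remains to find two of them whose intercepts differ by at least $c\,da^K$.

Write $\pi=(\pi_1,\dots,\pi_{K-1})$, and let $\Psi_\pm(\theta,v)$ be the first $K-1$ entries of $\bar\pi$.

**The case $K=2$.** Choose $|\theta_0|\le B/4$ with $\pi''(\theta_0)\ne0$. Taylor's formula gives
$$
\Psi_+(\theta_0,v_0)=\pi(\theta_0)+v_0\pi''(\theta_0)/2+O(v_0^{3/2}).
$$
Since $\pi'\ne0$, this equals $\pi(\theta_1)=\Psi_+(\theta_1,0)$ for some $\theta_1$ with $|\theta_1-\theta_0|\asymp v_0=da^2$.

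**The case $K=3$.** The matrix $J(\theta)=(\pi'(\theta),\pi''(\theta)/2)$ is invertible, by the Wronskian computation in Lemma 6.

We claim that the first coordinate of $J^{-1}\pi'''$ is nonzero at some $|\theta_0|\le B/4$. Otherwise $\pi'''$ is parallel to $\pi''$ on an interval, so $\pi''$ has a fixed direction there. Then $h^\top\pi$ is affine on that interval for some $h\ne0$. Being analytic and bounded on $\mathbb R$, it is constant. This contradicts the invertibility of $J$.

Flip the signs of the $d$ summands one at a time. Each flip preserves the first two moments and reverses the third, so Taylor's formula gives
$$
\Psi_+(\theta_0,v_0)-\Psi_-(\theta_0,v_0)=\tfrac12da^3\{\pi'''(\theta_0)+O(\sqrt{v_0})\}.
$$
Consider the square of half-width $v_0/2$ around $x_0=(\theta_0,v_0)$. Differentiating under the expectation shows that the Jacobian of $\Psi_-$ is $J(\theta_0)+O(\sqrt{v_0})$ there. Hence the map
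$$
x\mapsto x-J(\theta_0)^{-1}\{\Psi_-(x)-\Psi_+(x_0)\}
$$
has Lipschitz constant $O(\sqrt{v_0})$ and moves $x_0$ by $O(av_0)$. It is a contraction of the square into itself. Its fixed point $(\theta_1,v_1)$ satisfies $\Psi_-(\theta_1,v_1)=\Psi_+(\theta_0,v_0)$ and
$$
(\theta_1,v_1)-x_0=\tfrac12da^3\{J(\theta_0)^{-1}\pi'''(\theta_0)+O(\sqrt{v_0})\}.
$$
Thus $|\theta_1-\theta_0|\ge c\,da^3$. ∎

*Proof of Corollary 2.* The lower bound is Theorem 3, since unlabeled data can be simulated from $P_0$. For $K=3$, the upper bound follows from Lemma 3, Theorem 2(ii) and Chebyshev's inequality, because $\rho^2\sqrt{\ell/N}\asymp s(\ell/N)^{3/2}$.

For $K=2$, use (3) without the terms $\hat\Theta_r$. Take $t_1=(Y-\psi'(\eta))/\psi''(\eta)$, and replace $\Sigma_Q$ by the unlabeled average of $XX^\top$. This is one step of the weighted update of Tu et al. (2023), taken on a fresh sample. The average is within $1/N$ of $\Sigma$ with probability at least $1-1/N$. Outside a set of probability $O(N^{-4})$, we have $\mathbb E[t_1\mid X]=\delta_u+O(\delta_u^2)$. So the bias is $O(\rho^2+1/N)$ and the variance is $O(1/N)$. ∎
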